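\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\jd}{\tfrac12}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Ob}{\overline\Omega}

\title{Obstacles and corners in Mean Field Games\\ with power congestion:\\ boundary regularity and the exact blow-up rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic Mean Field Games with quadratic kinetic cost and congestion penalization $m^q/q$, $q>1$, in a bounded Lipschitz domain that the agents cannot leave. The final cost is $C^{1,1}$, with non-negative outer normal derivative. All estimates hold away from $t=0$ and up to $t=T$. A scaling argument started from the final time bounds the time derivative of the value function, whatever the shape of the domain. This reduces the behaviour at the walls to the Neumann problem for the $p$-Laplacian, $p=2q/(q-1)$. We deduce, without convexity, that $m$ is bounded under a uniform exterior ball condition, and that $m^{q/2}\in H^1$ up to the boundary in $C^{1,1}$ domains. Near a re-entrant vertex of a plane polygon, either $m$ stays bounded, or it blows up during an interval of time like $|x|^{-\beta}$, in an $L^q$ sense, with explicit exponent and profile. At every re-entrant vertex of every polygon the second case occurs for suitable smooth data and time horizon.
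\end{abstract}

\section{Introduction}

Mean Field Games (MFG), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe equilibria among a continuum of agents. We study the deterministic model in which each agent pays for the density at its own position. Its equilibrium minimizes a convex functional \cite{Car,BCS}, which has also been used to model crowds \cite{BJO}. A crowd moves among walls, columns and doors, so the natural domains are not convex. In such domains shortest paths merge along the obstacles and at the corners. We ask whether congestion is strong enough to prevent this concentration and, if it is not, how large the density becomes.

The regularity theory has been developed in geometries where this question does not arise. Prosinski and Santambrogio \cite{PS}, using a duality method that goes back to Brenier \cite{Br}, proved $H^1$ regularity of a function of the density on the torus, up to the final time. In other domains they indicate only interior estimates. Graber and M\'esz\'aros \cite{GM} reached the initial time, again on the torus. The $L^\infty$ bounds of Lavenant and Santambrogio \cite{LS} rely on displacement convexity and are proved in convex domains. The elliptic approach of Lions \cite{Lio} has been developed on the torus \cite{Mu1}, in convex domains \cite{Por} and in dimension one \cite{CMP,Mu2}. For problems with a boundary we also mention the weak solutions of \cite{GR}, and \cite{CCC} for regularizing couplings. As far as we know, there is no previous $L^\infty$ or $H^1$ estimate for the penalized problem up to a non-convex wall, and no description of its singularities at corners.

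Our starting point is a remark in \cite{PS}: the analysis of the final time carried out there makes sense in an arbitrary metric space. This suggests that regularity in time does not depend on the geometry. We prove a strong form of this, and then derive the behaviour in space from it.

We consider, for $q>1$ and a bounded connected Lipschitz domain $\Omega\subset\R^d$,
\[
\min\left\{\int_0^T\!\!\int_\Omega\Big(\frac12m|v|^2+\frac{m^q}q\Big)+\int\Psi\,dm_T\ :\ 
\begin{array}{l}\partial_tm+\nabla\cdot(mv)=0,\\ mv\cdot n=0,\quad m_0=\overline{m_0}\end{array}\right\}.
\]
Here $\overline{m_0}$ is any probability measure for which the minimum is finite, and $\Psi\in C^{1,1}$ satisfies $\nabla\Psi\cdot n\ge0$ on $\partial\Omega$, as in \cite{LS}. For every $t_1>0$ we obtain the following on $[t_1,T]$.

\begin{itemize}
\item In every such domain the value function can be chosen Lipschitz in time, and $\partial_t(m^{q/2})\in L^2$ (Theorem \ref{thmtime}).
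\item Under a uniform exterior ball condition, it is also Lipschitz in space and $m$ is bounded. If $\partial\Omega$ is $C^{1,1}$, then $m^{q/2}\in H^1$ up to the boundary (Theorem \ref{thmspace}).
\item If $\Omega$ is a plane polygon with a vertex of angle $\omega\in(\pi,2\pi)$ at the origin, then $m\le C|x|^{-\beta}$ near this vertex, where $\beta$ is the root in $(0,1/q)$ of
\begin{equation}\label{beta}
\big(2-(q-1)\beta\big)\big(2-(q+1)\beta\big)=(q^2-1)\Big(\frac{\pi\beta}{\omega-\pi}\Big)^2 .
\end{equation}
The rescaled density converges in $L^q$ to a multiple $K(t)$ of an explicit profile. Either $m$ is bounded near the vertex for every $t_1$, or $K>0$ on an interval of times (Theorem \ref{thmcorner}).
\end{itemize}

Finally, at every re-entrant vertex of every polygon there are smooth data and a horizon $T$ for which $K>0$ on an interval (Theorem \ref{thmblow}). Hence \emph{in a polygon, the density is bounded away from $t=0$ for all the data above if and only if the polygon is convex}, and the space regularity of \cite{PS} fails in every non-convex polygon. In the model case $q=2$, at the corner of a rectangular obstacle, $\beta=(2\sqrt{13}-4)/9\approx0.357$.

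Section \ref{SecMod} explains the mechanism formally and Section \ref{SecPrel} collects the duality tools. Sections \ref{SecTime}, \ref{SecSpace} and \ref{SecCorner} treat time regularity, space regularity and corners.

\section{Mean Field Games with walls: equilibrium and scaling}\label{SecMod}

This section is only a guide and is not used in the proofs. An agent chooses a curve in $\Ob$ so as to minimize
\[
\int_0^T\Big(\jd|x'(t)|^2+m(t,x(t))^{q-1}\Big)dt+\Psi(x(T)).
\]
At equilibrium the value function $u$ and the density satisfy
\[
-\partial_tu+\jd|\nabla u|^2=m^{q-1},\qquad \partial_tm-\nabla\cdot(m\nabla u)=0,\qquad m\nabla u\cdot n=0,
\]
with $u(T)=\Psi$ and $m_0=\overline{m_0}$. As Lions observed, eliminating $m$ gives a degenerate elliptic equation for $u$ in $(t,x)$, and $\partial_tu$ obeys a maximum principle.

Walls destroy the invariance under translations in space. They preserve the invariance under
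\[
u(t,x)\mapsto\lambda u(\lambda t,x),
\]
which does not move the point $x$. So $u+t\partial_tu$ also obeys a maximum principle. At $t=0$ this quantity involves no derivative, and at $t=T$ it can be controlled by barriers. This bounds $\partial_tu$. The use of homogeneity to estimate a time derivative is borrowed from the work of B\'enilan and Crandall \cite{BC} on evolution equations.

A bound on $\partial_tu$ means that $m^{q-1}=\jd|\nabla u|^2+O(1)$: the crowd is very dense exactly where it is very fast. In such a region the flux $m\nabla u$ is much larger than $m$, and the continuity equation reduces to
\[
\nabla\cdot(|\nabla u|^{p-2}\nabla u)=0,\qquad\nabla u\cdot n=0,\qquad p=\frac{2q}{q-1}.
\]
The link between \emph{stationary} MFG and the $p$-Laplacian is well known, see \cite{ADGU}. Here the stationary equation governs the singularities of the time-dependent game. Deducing regularity from the form of an equation at large gradients is an idea of Chipot and Evans \cite{CE}.

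\section{Preliminary results on duality}\label{SecPrel}

Throughout, $\Omega\subset\R^d$ is a bounded connected open set with Lipschitz boundary and outer normal $n$, and we make the following assumptions.
\begin{description}
\item[(Hpow) --] $G(m)=m^q/q$ for $m\ge0$, with $q>1$.
\item[(Hwall) --] $\Psi\in C^{1,1}(\R^d)$ and $\nabla\Psi\cdot n\ge0$ a.e.\ on $\partial\Omega$.
\item[(Hfin) --] $\overline{m_0}$ is a probability on $\Ob$ and $\inf\B<\infty$ (for instance, $\overline{m_0}\in L^q$).
\end{description}
Here
\[
\B(m,v)=\int_0^T\!\!\int_\Omega\big(\jd m|v|^2+G(m)\big)+\int\Psi\,dm_T,
\]
and a pair is admissible if $m\ge0$ and the continuity equation with datum $\overline{m_0}$ holds against test functions which are $C^1$ up to $\partial\Omega$. We may suppose that $\Psi\ge0$ and that $\Psi$, $\nabla\Psi$, $D^2\Psi$ are bounded. We write $D=(\partial_t,\nabla)$ and
\[
q'=\frac q{q-1},\qquad p=2q',\qquad J(m)=m^{q/2},\qquad P_\phi=-\partial_t\phi+\jd|\nabla\phi|^2 .
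\]
The conjugate of $G$ is $G^*(P)=P_+^{q'}/q'$. By homogeneity and Taylor's formula,
\begin{equation}\label{QP}
G\Big(\frac{a+b}2\Big)\le\frac{G(a)+G(b)}2-c|J(a)-J(b)|^2 .
\end{equation}
The functional $\B$ is convex in $(m,mv)$ and has a unique minimizer in these variables, denoted from now on by $(m,v)$. We have $m\in L^q$ and $mv\in L^{p'}$. Comparing it with the midpoint between itself and another admissible pair gives
\begin{equation}\label{coerc}
\B(\tilde m,\tilde v)-\B(m,v)\ge c\|J(\tilde m)-J(m)\|_{L^2}^2 .
\end{equation}

Let $X_s$ be the space of Sobolev functions $\phi$ on $(s,T)\times\Omega$ with $\partial_t\phi\in L^{q'}$ and $\nabla\phi\in L^p$. Smooth functions are dense in it, by extension and convolution. For a.e.\ $s$ we have $m_s\in L^q$, and $(m,v)$ minimizes the cost $\B_s$ on $[s,T]$ with initial datum $m_s$. For $\phi\in X_s$ with $\phi(T)=\Psi$ set
\[
\A_s(\phi)=\int_s^T\!\!\int_\Omega G^*(P_\phi)-\int_\Omega\phi(s)\,m_s .
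\]
Testing the continuity equation with $\phi-\Psi$ and with $\Psi$ gives the identity of \cite[Lemma 3.2]{PS}:
\begin{equation}\label{gap}
\A_s(\phi)+\B_s(m,v)=\int_s^T\!\!\int_\Omega\Big(G(m)+G^*(P_\phi)-mP_\phi+\jd m|v+\nabla\phi|^2\Big).
\end{equation}
We use the Fenchel--Rockafellar theorem in the following form (\cite[Theorem 3.1]{PS}, \cite[Lemma 2.1]{Car}): \emph{the infimum of \eqref{gap} over $C^1$ functions with $\phi(T)=\Psi$ is zero.}

The dual problem is neither coercive nor strictly convex. We regularize it without changing its homogeneity:
\[
F_\ve(a,\xi)=G^*\big(\jd|\xi|^2-a\big)+\frac{\ve}{q'}|a|^{q'},\qquad F_\ve(\lambda^2a,\lambda\xi)=\lambda^pF_\ve(a,\xi).
\]
For $\ve>0$ this convex $C^1$ function is comparable to $|a|^{q'}+|\xi|^p$. So $\iint F_\ve(D\phi)-\int\phi(s)m_s$ has a minimizer $u$ in $X_s$ with $u(T)=\Psi$, and
\begin{equation}\label{EL}
\int_s^T\!\!\int_\Omega DF_\ve(Du)\cdot Dz=\int_\Omega z(s)\,m_s\qquad\text{for }z\in X_s,\ z(T)=0 .
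\end{equation}
Comparison with a fixed $C^1$ competitor shows that \eqref{gap}, evaluated at this minimizer, tends to $0$ with $\ve$. We can therefore choose $s_j\to0$ and $\ve_j\in(0,1]$ such that the minimizers $u_j$ make \eqref{gap} smaller than $1/j$. In particular $(P_{u_j})_+$ is bounded in $L^{q'}$.

\begin{lemma}\label{comp}
Let $\ve>0$ and $U,V\in X_\tau$, and suppose that $z=(U-V)_+$ vanishes at $t=T$. If $\int_\tau^T\!\int_\Omega(DF_\ve(DU)-DF_\ve(DV))\cdot Dz\le0$, then $U\le V$.
\end{lemma}
\begin{proof}
The integrand is non-negative by convexity, and it is positive where $\partial_tz\neq0$. So $\partial_tz=0$, and $z=0$.
\end{proof}

We also recall two standard facts on the $p$-Laplacian. For $x\in\Ob$ let $\Omega_r(x)=\Omega\cap B_r(x)$. We call $w\in W^{1,p}(\Omega_r(x))$ \emph{Neumann $p$-harmonic} if $\int|\nabla w|^{p-2}\nabla w\cdot\nabla z=0$ for all $z\in W^{1,p}(\Omega)$ supported in $B_r(x)$. There is $\gamma_0\in(0,1)$ such that, for small $r$ and $\rho\le r$,
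\begin{equation}\label{decay}
\Big(\rho^{-d}\!\int_{\Omega_\rho(x)}|\nabla w|^p\Big)^{1/p}\le C\Big(\frac r\rho\Big)^{1-\gamma_0}\Big(r^{-d}\!\int_{\Omega_r(x)}|\nabla w|^p\Big)^{1/p}.
\end{equation}
This is the De Giorgi--Moser H\"older estimate combined with Caccioppoli's inequality, after a bi-Lipschitz flattening and an even reflection. Moreover, a bounded sequence of such functions has a subsequence converging strongly in $W^{1,p}(\Omega_\rho(x))$ for $\rho<r$. To see this, test with a cut-off times the difference between a term and the weak limit.

\section{Time regularity}\label{SecTime}

In the next three statements $\tau\in(0,T)$ is fixed and $s_j<\tau/2$. We write $u,s,\ve$ for $u_j,s_j,\ve_j$. Constants may depend on $\tau$ but not on $j$.

\begin{lemma}\label{bounded}
We have $0\le u\le C$ on $[\tau,T]\times\Omega$.
\end{lemma}
\begin{proof}
Lemma \ref{comp} with $U=0$ and \eqref{EL} give $u\ge0$. Since $-\partial_tu\le(P_u)_+$, the function $u$ is bounded in $L^{q'}$.

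For $k\ge\max\Psi$ set
\[
z_i=\big(u-k(2-2^{-i})\big)_+,\qquad\tau_i=\tau(1-2^{-i-1}),\qquad Z_i=\int_{\tau_i}^T\!\!\int_\Omega z_i^{q'}\le C.
\]
Test \eqref{EL} with $\zeta(t)^{q'}z_i$, where $\zeta$ rises from $0$ to $1$ on $[\tau_i,\tau_{i+1}]$. We have
\begin{gather*}
DF_\ve(Du)\cdot Du\ge(P_u)_+^{q'}+\ve|\partial_tu|^{q'},\\
|\partial_aF_\ve(Du)|\le(P_u)_+^{q'-1}+\ve|\partial_tu|^{q'-1}.
\end{gather*}
By Young's inequality, $f=(P_u)_+1_{\{z_i>0\}}$ satisfies $\int_{\tau_{i+1}}^T\!\int f^{q'}\le C2^{iq'}Z_i$. Next multiply $-\partial_tz_i+\jd|\nabla z_i|^2\le f$ by $z_i^{q'-1}$ and integrate from $t$ to $T$. This gives
\[
\sup_{t\ge\tau_{i+1}}\int_\Omega z_i^{q'}+\int_{\tau_{i+1}}^T\!\int_\Omega\big|\nabla z_i^{(q'+1)/2}\big|^2\le C2^{iq'}Z_i .
\]
With $\sigma=q'+1+2q'/d$, the Gagliardo--Nirenberg inequality and $Z_i\le C$ yield $\int_{\tau_{i+1}}^T\!\int z_i^\sigma\le C^{i+1}Z_i^{1+2/d}$. Since $z_i\ge k2^{-i-1}$ where $z_{i+1}>0$,
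\[
Z_{i+1}\le C^{i+1}k^{q'-\sigma}Z_i^{1+2/d}.
\]
For $k$ large, independently of $j$, this forces $Z_i\to0$. Hence $u\le2k$ on $[\tau,T]$.
\end{proof}

\begin{lemma}\label{barrier}
We have $|u(t,x)-\Psi(x)|\le C(T-t)$ on $[\tau,T]\times\Omega$.
\end{lemma}
\begin{proof}
Let $U=\Psi-\ell(T-t)$ with $\ell=\jd\|\nabla\Psi\|_\infty^2$. Then $P_U\le0$ and $DF_\ve(DU)=(\ve\ell^{q'-1},0)$. So $\iint DF_\ve(DU)\cdot Dz\le0$ for every $z\ge0$ in $X_s$ with $z(T)=0$. Lemma \ref{comp} and \eqref{EL} give $U\le u$.

For the upper bound let $V=\Psi+\int_t^Tb$, with $b(t)=Ae^{\lambda t}$ and $A\ge1$. Then $P_V=b+\jd|\nabla\Psi|^2$, and $\rho=P_V^{q'-1}$ satisfies
\[
\partial_t\rho-\nabla\cdot(\rho\nabla\Psi)=(q'-1)P_V^{q'-2}\big(\lambda b-D^2\Psi\nabla\Psi\cdot\nabla\Psi-(q-1)P_V\Delta\Psi\big).
\]
This is non-negative if $\lambda$ is large, independently of $A$. By Lemma \ref{bounded} we can choose $A$ so that $V(\tau)\ge u(\tau)$. Then $z=(u-V)_+$ vanishes at $\tau$ and at $T$, and (Hwall) gives
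\begin{align*}
\int_\tau^T\!\!\int_\Omega DF_\ve(DV)\cdot Dz={}&\int_\tau^T\!\!\int_\Omega z\big(\partial_t(\rho+\ve b^{q'-1})-\nabla\cdot(\rho\nabla\Psi)\big)\\
&+\int_\tau^T\!\!\int_{\partial\Omega}z\rho\,\nabla\Psi\cdot n\ \ge0 .
\end{align*}
By \eqref{EL} and Lemma \ref{comp}, $u\le V$.
\end{proof}

\begin{proposition}\label{ut}
We have $(t-\tau)|\partial_tu|\le C$ a.e.\ in $(\tau,T)\times\Omega$.
\end{proposition}
\begin{proof}
For $\lambda\in(0,1)$ let $u^\lambda(t,x)=\lambda u(\tau+\lambda(t-\tau),x)$. By the homogeneity of $F_\ve$, both $u$ and $u^\lambda$ satisfy $\iint DF_\ve(D\,\cdot)\cdot Dz=0$ for all $z\in X_\tau$ vanishing at $\tau$ and $T$. We have $|u^\lambda-u|\le C(1-\lambda)$ at $t=\tau$ by Lemma \ref{bounded}, and at $t=T$ by Lemma \ref{barrier}. By Lemma \ref{comp} this inequality holds on all of $[\tau,T]$. Divide by $1-\lambda$ and let $\lambda\to1$ to get $|u+(t-\tau)\partial_tu|\le C$.
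\end{proof}

\begin{theorem}\label{thmtime}
Let $\Omega$ be Lipschitz and assume (Hpow), (Hwall), (Hfin). There is a function $u$ with $u(T)=\Psi$ such that, a.e.,
\begin{equation}\label{sys}
m=\big(\jd|\nabla u|^2-\partial_tu\big)_+^{q'-1},\qquad mv=-m\nabla u .
\end{equation}
For every $t_1>0$, on $(t_1,T)\times\Omega$ we have
\[
u,\ \partial_tu\in L^\infty,\qquad\nabla u\in L^p,\qquad\partial_tJ(m)\in L^2 .
\]
\end{theorem}
\begin{proof}
On $(t_1,T)\times\Omega$ the functions $u_j$ and $\partial_tu_j$ are bounded in $L^\infty$, and $\jd|\nabla u_j|^2\le(P_{u_j})_++|\partial_tu_j|$ is bounded in $L^{q'}$. Let $u$ be a weak limit along a diagonal subsequence. The integrand in \eqref{gap} is non-negative and convex in $D\phi$, so it vanishes a.e.\ for $\phi=u$. This is \eqref{sys}.

For $\partial_tJ(m)$ we use time translations as in \cite{PS}, with a different extension beyond $T$. Set
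\[
E(t)=\int_\Omega(m|v|^2+m^q),\qquad \ell(t)=\int_\Omega\Big(\jd m\big(|v+\nabla\Psi|^2-|\nabla\Psi|^2\big)+G(m)\Big),
\]
so that $\B(m,v)=\int_0^T\ell+\int\Psi\,d\overline{m_0}$. Test the continuity equation with $\theta(t)(u-\Psi)$, where $\theta$ rises from $0$ to $1$ on $[T-2h,T-h]$. By \eqref{sys},
\[
\iint\theta\big(m^q+\jd m|v|^2+mv\cdot\nabla\Psi\big)=\iint\theta'm(u-\Psi)\le Ch .
\]
Hence $\int_{T-h}^TE\le Ch$.

Let $Y_s$ be the flow of $-\nabla\Psi$. It maps $\Ob$ into itself for $s\ge0$. Indeed, if $0\le\phi\in C_c^1(\Omega)$, then $I(s)=\int_{\Omega^c}\phi\circ Y_{-s}$ satisfies $I(0)=0$ and, by (Hwall), $I'\le CI$. Define $m_{T+s}=(Y_{2s})_\#m_{T-s}$ for small $s>0$. Since $\nabla Y_{2s}\nabla\Psi=\nabla\Psi\circ Y_{2s}$, the corresponding velocity satisfies
\[
(v_{T+s}+\nabla\Psi)\circ Y_{2s}=-\nabla Y_{2s}\,(v_{T-s}+\nabla\Psi).
\]
As $\nabla Y_{2s}=\mathrm{Id}+O(s)$, we get $\ell(T+s)\le\ell(T-s)+Cs(1+E(T-s))$.

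Take $\zeta$ smooth, equal to $0$ near $0$ and to $1$ on $[t_1/2,\infty)$. Let $m^\pm$ be the curve $m$ reparametrized by the inverse of $t\mapsto t\mp h\zeta(t)$, so that $m^\pm_t=m_{t\pm h}$ for $t\ge t_1$ and small $h$. After a change of variables the kinetic term is multiplied by $(1\mp h\zeta')^{-1}$, the congestion term by $1\mp h\zeta'$, and the term $mv\cdot\nabla\Psi$ by $1$. Therefore
\[
\B(m^+,v^+)+\B(m^-,v^-)-2\B(m,v)=O(h^2)+\int_T^{T+h}\ell-\int_{T-h}^T\ell\le Ch^2 .
\]
By \eqref{coerc}, $\|J(m^-)-J(m)\|_{L^2}\le Ch$, which proves the claim.
\end{proof}

\section{Space regularity}\label{SecSpace}

From now on $u$ is the function of Theorem \ref{thmtime}. It satisfies
\begin{equation}\label{weak}
\iint\big(m\nabla u\cdot\nabla z-m\,\partial_tz\big)=\iint DF_0(Du)\cdot Dz=0
\end{equation}
for all $z\in X_0$ vanishing near $t=0$ and $t=T$. Fix $t_1>0$, and let $\Lambda$ be a bound for $|\partial_tu|$ on $[t_1/4,T]$. Let $r_0\le t_1/4$ be small with respect to the Lipschitz charts of $\Omega$. Constants may depend on $t_1$, $\Lambda$, $\Psi$, $q$ and $\Omega$. For $t\in[t_1/2,T]$, $x\in\Ob$ and $r\le r_0$ define
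\[
L(t,x,r)=1+\Big(r^{-d-1}\int_{t-r}^t\int_{\Omega_r(x)}|\nabla u|^p\Big)^{1/p}.
\]
We often use the rescaling $u\mapsto r^{-1}u(t+r\,\cdot,x+r\,\cdot)$. It preserves \eqref{sys}, \eqref{weak} and $\Lambda$. The next lemma is the precise form of the reduction to the $p$-Laplacian.

\begin{lemma}\label{approx}
Let $\kappa=\frac1{p(p-1)}$. There is a Neumann $p$-harmonic function $w$ in $\Omega_{r/2}(x)$, independent of time, such that
\[
\Big(r^{-d-1}\int_{t-r}^t\int_{\Omega_{r/2}(x)}|\nabla u-\nabla w|^p\Big)^{1/p}\le CL(t,x,r)^{1-\kappa}.
\]
\end{lemma}
\begin{proof}
Rescale so that the cylinder is $I\times\Omega_1$, with $I=(-1,0)$, and write $L=L(t,x,r)$. Let $A(\xi)=(\jd|\xi|^2)^{q'-1}\xi$, a constant multiple of $|\xi|^{p-2}\xi$. From \eqref{sys} and $|\partial_tu|\le\Lambda$,
\begin{equation}\label{close}
m+|m\nabla u-A(\nabla u)|\le C(1+|\nabla u|)^{p-2}.
\end{equation}
Set $\bar u=\int_Iu\,dt$, so that $|u-\bar u|\le\Lambda$. Let $\eta\in C_c^\infty(B_1)$ be a cut-off equal to $1$ on $B_{1/2}$. By the continuity equation the function $t\mapsto\int m\eta$ has total variation at most $CL^{p-1}$ on $I$. Its mean is at most $CL^{p-2}$, so it is bounded by $CL^{p-1}$.

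Use $z=\theta(t)\eta(u-\bar u)$ in \eqref{weak}, with $\theta\uparrow1_I$ and $\int|\theta'|=2$. We find
\[
\Big|\iint\eta\,m\nabla u\cdot\nabla(u-\bar u)\Big|\le CL^{p-1}.
\]
By \eqref{close} the same holds with $A(\nabla u)$ in place of $m\nabla u$. Also $\iint\eta A(\nabla\bar u)\cdot\nabla(u-\bar u)=0$. The monotonicity of $A$ gives
\begin{equation}\label{ubar}
\|\nabla u-\nabla\bar u\|_{L^p(I\times\Omega_{1/2})}\le CL^{1-1/p}.
\end{equation}

Let $w$ minimize $\int|\nabla w|^p$ among the functions equal to $\bar u$ outside $B_{1/2}$, and let $f=\bar u-w$. Poincar\'e's inequality gives $\|f\|_p\le C\|\nabla f\|_p$. Use $z=\theta(t)f$ in \eqref{weak}, with a fixed $\theta\in C_c^\infty(I)$ of integral $1$. By \eqref{close},
\[
\Big|\iint\theta A(\nabla u)\cdot\nabla f\Big|\le CL^{p-2}\|\nabla f\|_p .
\]
By \eqref{ubar}, $\|A(\nabla u)-A(\nabla\bar u)\|_{L^{p'}(I\times\Omega_{1/2})}\le CL^{p-1-1/p}$. Hence
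\[
c\|\nabla f\|_p^p\le\int\big(A(\nabla\bar u)-A(\nabla w)\big)\cdot\nabla f=\int A(\nabla\bar u)\cdot\nabla f\le CL^{p-1-1/p}\|\nabla f\|_p .
\]
So $\|\nabla f\|_p\le CL^{1-\kappa}$, and we conclude with \eqref{ubar}.
\end{proof}

We write $L^*(x,r)=\sup\{L(t,x,r):t\in[t_1/2,T]\}$. For fixed $r$ this is bounded in $x$, since $\nabla u\in L^p$.

\begin{corollary}\label{holder}
Fix $\gamma\in(0,\gamma_0)$. The function $u$ is H\"older continuous on $[3t_1/4,T]\times\Ob$. There is $c>0$ such that, for $t\ge3t_1/4$ and $x,y\in\Omega_{cr}(x_0)$,
\[
|u(t,x)-u(t,y)|\le CL^*(x_0,r)\,r^{1-\gamma}|x-y|^\gamma .
\]
\end{corollary}
\begin{proof}
Omit $(t,x)$ from the notation. For $\sigma\le\jd$, Lemma \ref{approx} and \eqref{decay} give $L(\sigma r)\le C\sigma^{\gamma_0-1}L(r)+C_\sigma L(r)^{1-\kappa}$. For a fixed small $\sigma$, Young's inequality turns this into $L(\sigma r)\le\jd\sigma^{\gamma-1}L(r)+C$. Iterating, $L(\rho)\le C(r/\rho)^{1-\gamma}L(r)$ for $\rho\le r$. Since $\partial_tu$ is bounded, Morrey's lemma in $(t,x)$ applies.
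\end{proof}

To reach a Lipschitz bound we use the method of Ishii and Lions \cite{IL}; see \cite{BDL} for Neumann problems. For smooth $\phi$ let
\[
\mathcal L\phi=D^2\phi\,(1,-\nabla\phi)\cdot(1,-\nabla\phi)+(q-1)P_\phi\,\Delta\phi .
\]
Where $P_\phi>0$, the function $\rho=P_\phi^{q'-1}$ satisfies
\begin{equation}\label{nondiv}
\partial_t\rho-\nabla\cdot(\rho\nabla\phi)=-(q'-1)P_\phi^{q'-2}\mathcal L\phi .
\end{equation}
A \emph{limiting normal} at $x\in\partial\Omega$ is a vector that belongs to the essential range of $n$ in every neighbourhood of $x$.

\begin{lemma}\label{visc}
Let $\phi\in C^2$, and let $u-\phi$ have a local maximum at $(t,x)$ relative to $(3t_1/4,T)\times\Ob$. Suppose that $P_\phi(t,x)>0$. If $x\in\partial\Omega$, suppose also that $\nabla\phi(t,x)\cdot n>0$ for all limiting normals at $x$. Then $\mathcal L\phi(t,x)\ge0$. At a local minimum with $P_\phi>0$ and $\nabla\phi\cdot n<0$, we have $\mathcal L\phi\le0$.
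\end{lemma}
\begin{proof}
We may assume that the maximum is strict and equal to $0$. Suppose $\mathcal L\phi(t,x)<0$. For small $\delta>0$ the function $z=(u-\phi+\delta)_+$, considered near $(t,x)$, is supported where $P_\phi>0$, $\mathcal L\phi<0$ and $\nabla\phi\cdot n>0$ a.e. Integrating by parts and using \eqref{nondiv}, we get $\iint DF_0(D\phi)\cdot Dz>0$. By \eqref{weak} this contradicts $\iint(DF_0(Du)-DF_0(D\phi))\cdot Dz\ge0$. The other case is symmetric.
\end{proof}

The assumptions of the lemma are open conditions, so it also applies to the closures of the second order semijets.

\begin{proposition}\label{lip}
Let $x_0\in\Ob$ and $r\le r_0$. Suppose that
\begin{equation}\label{ext}
(x-y)\cdot n(x)\ge-\frac{|x-y|^2}r\quad\text{for a.e. }x\in\partial\Omega\cap B_r(x_0)\text{ and all }y\in\Omega_r(x_0).
\end{equation}
Then, for every $t_0\in[t_1,T)$,
\[
\limsup_{x\to x_0}\frac{|u(t_0,x)-u(t_0,x_0)|}{|x-x_0|}\le CL^*(x_0,r).
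\]
\end{proposition}
\begin{proof}
Since $\Omega$ is Lipschitz, there is a unit vector $e$ with $e\cdot n\ge\nu$ on $\partial\Omega\cap B_r(x_0)$, where $\nu>0$ depends only on $\Omega$. Rescale around $(t_0,x_0)$ at radius $cr$, with $c\le\nu/16$ as in Corollary \ref{holder}. We work with $|t|\le1$, up to the final time, and with $x,y\in\Ob\cap\overline B_1$. There
\[
|u(t,x)-u(t,y)|\le H|x-y|^\gamma,\qquad(x-y)\cdot n(x)\ge-\tfrac\nu{16}|x-y|^2,
\]
with $H=CL^*(x_0,r)\ge1$. Let $f(\rho)=\rho-\rho^{1+\gamma}/8$, so that $\jd\le f'\le1$ on $[0,2]$. Let $g(x)=|x|^2(1+\jd e\cdot x)$ and
\[
\Phi(t,x,y)=Mf(|x-y|)\big(1+\tfrac14e\cdot(x+y)\big)+8H\big(g(x)+g(y)+t^2\big).
\]
It is enough to prove $u(t,x)-u(t,y)\le\Phi$ when $M/H$ is a large constant. Suppose this fails, and maximize
\[
u(t,x)-u(s,y)-\Phi(t,x,y)-k(t-s)^2 .
\]
At a maximum point $|t-s|\le\Lambda/k$. Put $\rho=|x-y|$. For large $k$,
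\begin{equation}\label{loc}
\tfrac14M\rho+4H(|x|^2+|y|^2+t^2)<H\rho^\gamma .
\end{equation}
Thus $|x|,|y|,|t|,|s|<1$ and $0<\rho^{1-\gamma}<4H/M$. If $M>4\|\nabla\Psi\|_\infty$, a limit of these points as $k\to\infty$ cannot lie at the final time. So we can fix $k$ for which $t$ and $s$ are both interior.

If $x\in\partial\Omega$, then for every limiting normal
\[
\nabla_x\Phi\cdot n\ge M\rho\Big(\frac\nu8-\frac{3\nu}{32}\Big)+8H|x|^2\Big(\frac\nu2-\frac{3\nu}{16}\Big)>0 .
\]
The same holds for $\nabla_y\Phi$ at $y$. The first order parts of the jets of $u$ at $(t,x)$ and $(s,y)$ are
\[
(a_1,\xi_1)=(16Ht+2k(t-s),\nabla_x\Phi),\qquad(a_2,\xi_2)=(2k(t-s),-\nabla_y\Phi).
\]
For $M/H$ large, \eqref{loc} gives $|a_i|\le CH$, $M/8\le|\xi_i|\le2M$ and
\[
|a_1-a_2|+|\xi_1-\xi_2|\le C(M\rho+H\rho^{\gamma/2}).
\]
Hence $c_i=\big((q-1)(\jd|\xi_i|^2-a_i)\big)^{1/2}$ is comparable to $M$, and $|c_1-c_2|$ satisfies the same bound as $|\xi_1-\xi_2|$.

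Let $\mathbf H$ be the Hessian of $\Phi+k(t-s)^2$ in $(t,x,s,y)$. By the theorem on sums \cite[Theorem 3.2]{CIL}, for each $\delta>0$ there are matrices $Z_1,Z_2$ which complete these jets to elements of the closed superjet and subjet, with $\mathrm{diag}(Z_1,-Z_2)\le\mathbf H+\delta\mathbf H^2$. Take an orthonormal basis with $e_1=(x-y)/\rho$, and evaluate this inequality on
\begin{gather*}
V_0=(1,-\xi_1,1,-\xi_2),\qquad V_1=(0,c_1e_1,0,-c_2e_1),\\
V_i=(0,c_1e_i,0,c_2e_i)\quad(2\le i\le d).
\end{gather*}
The left-hand sides add up to the difference of the values of $\mathcal L$ on the two jets, which is non-negative by Lemma \ref{visc}. Let $\delta\to0$. The term $k(t-s)^2$ does not contribute, and $V_1$ produces a positive multiple of $Mf''(\rho)(c_1+c_2)^2$. We obtain
\[
0\le\sum_{i=0}^d\mathbf HV_i\cdot V_i\le-cM^3\rho^{\gamma-1}+C\frac M\rho\big(M^2\rho^2+H^2\rho^\gamma\big)+CM^3 .
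\]
This says $c\le C(\rho^{1-\gamma}+H^2/M^2)$, which is false for $M/H$ large.
\end{proof}

We can now state the result for domains without inward corners.
\begin{description}
\item[(Hext) --] There is $r>0$ such that \eqref{ext} holds at every $x_0\in\Ob$.
\end{description}
This follows from a uniform exterior ball condition. It holds for convex domains and for all $C^{1,1}$ domains.

\begin{theorem}\label{thmspace}
Assume (Hpow), (Hwall), (Hfin) and (Hext). For every $t_1>0$, $u$ is Lipschitz and $m$ is bounded on $[t_1,T]\times\Ob$. If $\partial\Omega$ is $C^{1,1}$, then also $J(m)\in H^1((t_1,T)\times\Omega)$.
\end{theorem}
\begin{proof}
The first claim follows from Proposition \ref{lip} and \eqref{sys}. In view of Theorem \ref{thmtime}, it remains to estimate $\nabla J(m)$. We translate as in \cite{PS}, and fold back the mass that leaves $\Omega$.

Let $b$ be the signed distance to $\partial\Omega$, negative inside. Near $\partial\Omega$ it is $C^{1,1}$, and $Ry=y-2b(y)\nabla b(y)$ is a bi-Lipschitz involution. We have $b\circ R=-b$ and $\nabla b\circ R=\nabla b$, and $\nabla R$ is orthogonal up to an error $O(|b|)$. Let $\mathcal F$ be the identity on $\Ob$ and $R$ outside.

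Take $\delta\in\R^d$ small and $h(t)=\zeta(t)\delta$, where $\zeta$ is a cut-off equal to $0$ on $[0,t_1/2]$ and to $1$ on $[t_1,T]$. Let $\hat m_t$ be the average of the two images of $m_t$ under $x\mapsto\mathcal F(x\pm h(t))$. With the averaged momentum it is admissible. Recall that $m$ and $m|v|^2$ are bounded for $t\ge t_1/2$. We compare the three terms of the cost.

Before folding, the averaged kinetic energy is $\iint\jd m(|v|^2+|h'|^2)$. Folding multiplies speeds by $1+O(|\delta|)$ on a set of measure $O(|\delta|)$. By convexity the kinetic term increases by at most $C|\delta|^2$.

By (Hwall), $\Psi(\mathcal Fy)\le\Psi(y)+C|\delta|^2$ if $b(y)\le|\delta|$. Since $\Psi\in C^{1,1}$, the final cost also increases by at most $C|\delta|^2$.

For the congestion term, extend $m$ by $0$. In $\Omega$ we have $\hat m=\jd(\rho_++\rho_-)$, where
\[
\rho_\pm(y)=m(y\pm h)+|\det\nabla R(y)|\,m(Ry\mp h)
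\]
and the second term is present only if $b(y)>-|\delta|$. There $b(Ry\mp h)=-b(y\pm h)+O(|\delta|^2)$. So the two terms are both non-zero only on a set of measure $O(|\delta|^2)$. Changing variables,
\[
\int_\Omega G(\rho_\pm)\le\int_\Omega G(m(y\pm h))\,dy+\int_{\Omega^c}G(m(y\mp h))\,dy+C|\delta|^2 .
\]
Adding the two inequalities and using \eqref{QP},
\[
\int_\Omega G(\hat m)\le\int_\Omega G(m)+C|\delta|^2-c\int_\Omega|J(\rho_+)-J(\rho_-)|^2 .
\]
Since $m$ is optimal, we conclude that
\[
\int_{t_1}^T\!\!\int_{\{b<-|\delta|\}}|J(m(t,y+\delta))-J(m(t,y-\delta))|^2\,dy\,dt\le C|\delta|^2.\qedhere
\]
\end{proof}

\section{Singularities at corners}\label{SecCorner}

In this section $\Omega$ is a polygon, that is, a bounded connected Lipschitz domain in $\R^2$ whose boundary is a finite union of segments. Holes are allowed. By Proposition \ref{lip}, $m$ is bounded for $t\ge t_1$ outside any neighbourhood of the re-entrant vertices.

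Fix such a vertex, with angle $\omega\in(\pi,2\pi)$. Let $S=\{|\arg x|<\omega/2\}$, $S_r=S\cap B_r$ and $\Gamma_r=\overline S\cap\partial B_r$. We choose coordinates and $R>0$ so that $\Omega\cap B_{2R}=S_{2R}$. We take $r_0\le R$ and write $L(t,r)=L(t,0,r)$.

If $w$ is Neumann $p$-harmonic in $S_r$, then $1_S|\nabla w|^{p-2}\nabla w$ is divergence-free in $B_r$. So it equals $\nabla^\perp\psi$ for a function $\psi\in W^{1,p'}(B_r)$ vanishing outside $S$. This \emph{stream function} is $p'$-harmonic in $S_r$, as in \cite{AL}. We use the following classical properties of $p'$-harmonic functions \cite{Lin,Tol,Man}.
\begin{itemize}
\item They satisfy the comparison principle, the strong maximum principle and Hopf's lemma.
\item Their gradients are locally H\"older, with norms controlled by $\|\nabla\psi\|_{p'}$. By odd reflection this holds up to the open sides of $S$. They are analytic where $\nabla\psi\ne0$.
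\item In the plane the complex gradient is quasiregular. So, unless $\psi$ is affine, $\nabla\psi$ takes each value only at isolated points.
\end{itemize}

The sector carries a positive homogeneous $p'$-harmonic function $\psi_*$ vanishing on its sides, found by Krol' \cite{Kr} and Aronsson \cite{Aro}. Let $N=\pi/(\omega-\pi)$, and let $\alpha\in(0,1/p)$ solve
\[
(1-\alpha)\big(1-(p-1)\alpha\big)=(p-1)N^2\alpha^2 .
\]
Then $\psi_*$ has degree $\mu=1-(p-1)\alpha$. With $\lambda=\mu/(1-\mu)$, $\varrho>0$ and $|\varphi|\le(\omega-\pi)/2$, it is given by
\begin{gather*}
x=\varrho^{-\lambda-1}e^{i\varphi}(\lambda\cos N\varphi+iN\sin N\varphi),\\
\psi_*(x)=(\lambda+1)\varrho^{-\lambda}\cos N\varphi,\qquad\nabla\psi_*(x)=\varrho e^{i\varphi}.
\end{gather*}
Its gradient does not vanish on $\overline S\setminus\{0\}$. The number $\beta=(p-2)\alpha$ is the root of \eqref{beta} in $(0,1/q)$, and
\[
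m_*=|\nabla\psi_*|^{2/(q+1)}
\]
is positive and homogeneous of degree $-\beta$. For $a\in\R$ let $W_a$ be the Neumann $p$-harmonic function whose stream function is $a\psi_*$.

Comparison with $\psi_*$ is Tolksdorf's method \cite{Tol} for the Dirichlet problem at a conical point. The function $u$ has no stream function, so we apply this method to a different approximation at each scale.

\begin{lemma}\label{iter}
For each $t\in[t_1/2,T]$ there is $a(t)\in\R$ such that
\begin{equation}\label{conv}
\rho^\alpha\nabla u(t+\rho s,\rho x)\to\nabla W_{a(t)}(x)\quad\text{in }L^p((-1,0)\times S_1)\text{ as }\rho\to0 .
\end{equation}
For $\rho\le r\le r_0$ we have $L(t,\rho)\le C(r/\rho)^\alpha L(t,r)$. Moreover, there is $\sigma>0$ with the following property. If $\psi$ is the stream function of the approximation given by Lemma \ref{approx} at $(t,0,r)$, then
\begin{equation}\label{avalue}
\inf_{\Gamma_{r/4}}\frac\psi{\psi_*}-\mathcal E\le a(t)\le\sup_{\Gamma_{r/4}}\frac\psi{\psi_*}+\mathcal E,\qquad\mathcal E=Cr^{1-\mu}L(t,r)^{p-1-\sigma}.
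\end{equation}
\end{lemma}
\begin{proof}
Rescale to $r=1$. Let $r_k=8^{-k}$ and $L_k=L(t,r_k)$, so that $L_{k+1}\le CL_k$. Let $w_k$ be the approximation in $S_{r_k/2}$ and $\psi_k$ its stream function. Let $a_k$ and $b_k$ be the infimum and the supremum of $\psi_k/\psi_*$ on $\Gamma_{r_k/4}$, and let $Z_k=(r_k^\alpha L_k)^{p-1}$. The gradient estimate gives $|a_k|+|b_k|\le CZ_k$, and comparison gives
\begin{equation}\label{sandwich}
a_k\psi_*\le\psi_k\le b_k\psi_*\quad\text{in }S_{r_k/4}.
\end{equation}

By Lemma \ref{approx}, the $L^{p'}$ mean of $\nabla\psi_k-\nabla\psi_{k+1}$ on $S_{r_{k+1}/2}$ is at most $CL_k^{p-1-\kappa}$. Near $\Gamma_{r_{k+1}/4}$ the rescaled H\"older norms of both gradients are at most $CL_k^{p-1}$. By interpolation, $|\nabla\psi_k-\nabla\psi_{k+1}|\le CL_k^{p-1-\sigma}$ on this arc, for some $\sigma\in(0,\kappa]$. Both functions vanish at the ends of the arc, and there $\psi_*$ vanishes exactly to first order. With $E_k=Z_kL_k^{-\sigma}$ we get
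\begin{equation}\label{step}
|\psi_k-\psi_{k+1}|\le CE_k\psi_*\quad\text{on }\Gamma_{r_{k+1}/4},
\end{equation}
and so
\begin{equation}\label{ab}
a_{k+1}\ge a_k-CE_k,\qquad b_{k+1}\le b_k+CE_k .
\end{equation}

By \eqref{sandwich} and Caccioppoli's inequality, the $L^{p'}$ mean of $\nabla\psi_k$ on $S_{r_{k+1}}$ is at most $C\max(-a_k,b_k)r_k^{\mu-1}$. Using Lemma \ref{approx} again, and then \eqref{ab},
\[
Z_{k+1}\le C\big(\max(-a_k,b_k)+E_k\big)\le C\Big(Z_0+\sum_{i\le k}E_i\Big).
\]
On the other hand, with $\vartheta=\sigma/(p-1)$,
\[
E_k=L_0^{-\sigma}r_k^{\alpha\sigma}Z_0^\vartheta Z_k^{1-\vartheta}\le L_0^{-\sigma}r_k^{\alpha\sigma}(Z_0+Z_k).
\]
Since $\sum r_k^{\alpha\sigma}<\infty$, the discrete Gronwall lemma gives $Z_k\le CZ_0$ and $\sum E_k\le CL_0^{p-1-\sigma}$. This proves the bound on $L(t,\rho)$. By \eqref{ab}, $a_k$ and $b_k$ converge to limits $a\le b$, and both satisfy \eqref{avalue}.

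We show that $a=b$. Let $\psi_\infty$ be a subsequential limit of $r_k^{-\mu}\psi_k(r_k\,\cdot)$. Then $\psi_\infty\ge a\psi_*$ in $S_{1/4}$, and $\sup_{\Gamma_{1/4}}\psi_\infty/\psi_*=b$. By \eqref{step}, $\inf_{\Gamma_{1/32}}\psi_\infty/\psi_*=a$. So $\psi_\infty-a\psi_*$ vanishes together with its gradient at a point of $\Gamma_{1/32}$, possibly an end point. If $a\ne0$, the common gradient at any such contact point is non-zero, and the difference solves a linear uniformly elliptic equation nearby. If $a=0$, the difference is itself $p'$-harmonic. In both cases the strong maximum principle and Hopf's lemma give $\psi_\infty=a\psi_*$ in $S_{1/4}$. Hence $a=b$.

Therefore $r_k^\alpha\nabla w_k(r_k\,\cdot)\to\nabla W_a$ in $L^p(S_{1/8})$. Since $r_k^\alpha L_k^{1-\kappa}\to0$, Lemma \ref{approx} and the homogeneity of $W_a$ give \eqref{conv}.
\end{proof}

To exclude slower rates of blow-up we need a Liouville property. Its proof uses the classical nodal argument of Rad\'o.

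\begin{lemma}\label{liou}
Let $\psi\not\equiv0$ be the stream function of a function that is Neumann $p$-harmonic in $S_r$ for every $r$. If $\nabla\psi$ is bounded outside $S_1$, then $\psi>0$ in $S$ or $\psi<0$ in $S$.
\end{lemma}
\begin{proof}
By comparison with $\psi_*$, $\psi$ is continuous at the vertex. It is not affine, because it vanishes on two non-parallel sides.

We first show that $M=\limsup_{|x|\to\infty}|\nabla\psi|$ is zero. Rescale along a sequence realizing the upper limit. We get a $p'$-harmonic $\psi_\infty$, vanishing on the sides, with $|\nabla\psi_\infty|\le M$ and with $\nabla\psi_\infty=Me$, $|e|=1$, at a point of $\Gamma_1$. Suppose $M>0$. Near this point, after an odd reflection if needed, $\partial_e\psi_\infty$ solves a linear elliptic equation and attains its maximum. So $\nabla\psi_\infty=Me$ nearby, and in all of $S$ by connectedness. This is incompatible with the boundary values.

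Next, $\nabla\psi$ never takes a value $(0,\lambda)$ with $\lambda\ne0$ in $S$. Suppose it does so at $y$, and let
\[
g(x)=\psi(x)-\psi(y)-\lambda(x_2-y_2).
\]
Near $y$ the function $g$ is a non-zero analytic solution of a linear elliptic equation and vanishes to order at least two. So at least four sectors of alternating sign meet at $y$.

Along the broken line $\partial S$, the function $g$ is strictly monotone. On $\Gamma_r$, the quotient $g/r$ tends to $-\lambda\sin(\arg x)$ in $C^1$, as a function of $\arg x$, when $r\to\infty$. Hence, for large $r$, each of the sets $\{g>0\}$ and $\{g<0\}$ meets $\partial S_r$ in a single arc. By comparison of $\psi$ with an affine function, every component of $\{g>0\}\cap S_r$ reaches the positive arc. So this set is connected, and so is $\{g<0\}\cap S_r$. A path in the first set joining two positive sectors, closed up through $y$, separates two negative sectors. This is a contradiction.

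Thus $\partial_1\psi$ vanishes only where $\nabla\psi=0$, that is, at isolated points. So it does not change sign. Every point of $S$ is joined to $\partial S$ by a horizontal segment lying to its left, and the claim follows.
\end{proof}

\begin{theorem}\label{thmcorner}
Let $\Omega$ be a polygon with a re-entrant vertex of angle $\omega$ at the origin, assume (Hpow), (Hwall), (Hfin), and let $\beta\in(0,1/q)$ solve \eqref{beta}.
\begin{enumerate}
\item For every $t_1>0$, $m(t,x)\le C|x|^{-\beta}$ a.e.\ in $[t_1,T]\times S_R$.
\item For every $t\in(0,T]$ there is $K(t)\ge0$ such that, as $\rho\to0$,
\[
\rho^\beta m(t+\rho s,\rho x)\to K(t)\,m_*(x)\quad\text{in }L^q((-1,0)\times S_1).
\]
\item Either $\nabla u$ and $m$ are bounded on $[t_1,T]\times S_R$ for every $t_1>0$, or $K>0$ on an interval of times. In the second case, for small $t_1$, $m$ is unbounded on $[t_1,T]\times S_R$ and $J(m)\notin L^2(t_1,T;H^1(S_R))$.
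\end{enumerate}
\end{theorem}
\begin{proof}
For $x_0\in S$ near the origin, the ball $B_{c|x_0|}(x_0)$ meets at most one side, so \eqref{ext} holds in it. Proposition \ref{lip} gives, for $t\ge t_1$,
\begin{equation}\label{point}
|\nabla u(t,x_0)|\le CL^*(0,2|x_0|).
\end{equation}
By Lemma \ref{iter} this is at most $C|x_0|^{-\alpha}$, and \eqref{sys} gives the first claim. The second follows from \eqref{sys} and \eqref{conv}, with $K(t)=2^{1-q'}|a(t)|^{2/(q+1)}$.

If $L$ is bounded on $[t_1,T]\times(0,r_0]$ for every $t_1$, then \eqref{point} gives the first alternative. Otherwise, for some $t_1$, there are $\tau_k\in[t_1,T]$ and $r_k$ with $L_k=L(\tau_k,r_k)\to\infty$. Replacing $r_k$ by a maximizer of $L(\tau_k,\cdot)$ on $[r_k,r_0]$, we may assume
\[
L(\tau_k,r)\le L_k\qquad\text{for }r_k\le r\le r_0.
\]
Necessarily $r_k\to0$. Apply Lemma \ref{approx} at the scales $\rho r_k$, for each fixed $\rho\ge1$, and use the compactness of Neumann $p$-harmonic functions. Along a subsequence,
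\[
L_k^{-1}\nabla u(\tau_k+r_ks,r_kx)\to\nabla W(x)\quad\text{in }L^p((-\rho,0)\times S_\rho)\text{ for all }\rho,
\]
where $W$ is Neumann $p$-harmonic, $\int_{S_1}|\nabla W|^p=1$, and $\int_{S_\rho}|\nabla W|^p\le\rho^2$ for $\rho\ge1$. By the gradient estimate, Lemma \ref{liou} applies to its stream function $\psi_\infty$. By Hopf's lemma, $\pm\psi_\infty\ge c\psi_*$ on $\Gamma_{1/4}$, for one choice of sign and some $c>0$.

Now use \eqref{avalue} with $r=r_k$ and any $t\in[\tau_k-r_k,\tau_k]$. The rescaled stream functions, divided by $L_k^{p-1}$, converge to $\psi_\infty$ in $C^1(\Gamma_{1/4})$, uniformly in $t$. After the same normalization the error $\mathcal E$ is $O(L_k^{-\sigma})$. So for large $k$ we have $a(t)\ne0$ on this whole interval.

Finally, suppose $K>0$ on an interval. For small $t_1$, the second claim and Fatou's lemma give $\int_{t_1}^T\!\int_{S_\rho}m^q\ge c\rho^{2-q\beta}$ for small $\rho$. If $m$ were bounded, or if $J(m)$ were in $L^2(t_1,T;H^1(S_R))$, this integral would be $O(\rho^{2-\delta})$ for every $\delta>0$, by the Sobolev embedding.
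\end{proof}

It remains to show that the second alternative occurs. When congestion is weak the agents turn sharply around the vertex, which requires a force of order one from the walls. We prove that a bounded solution cannot provide this force. Consider, on the time interval $[0,1]$,
\[
\B^\ve(m,v)=\int_0^1\!\!\int_\Omega\big(\jd m|v|^2+\ve G(m)\big)+\int\Psi_1\,dm_1 .
\]
After a change of time scale this is a multiple of $\B$, with $T=\sqrt\ve$ and $\Psi=\Psi_1/T$. Fix the vector field
\[
Y(t,x)=\theta(t)\eta(x)e_1,\qquad e_1=(1,0),
\]
where $\theta\in C_c^\infty(\frac14,1)$ and $\eta\in C_c^\infty(B_{R/2})$ take values in $[0,1]$, $\theta=1$ on $[\frac13,\frac23]$, and $\eta(0)=1$. Below, $\|\cdot\|$ is the norm of $L^2((\frac14,1)\times S_{R/2})$.

\begin{lemma}\label{force}
Let $\Psi_1$ satisfy (Hwall) and let $(m,v)$ minimize $\B^\ve$, with finite cost. Suppose that $m$ and $m|v|^2$ are bounded on $[\frac18,1]\times S_R$. Then, with $C$ independent of $\ve$ and of these bounds,
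\begin{gather}
\ve\|\nabla J(m)\|^2\le C\Big(1+\iint(m|v|^2+\ve m^q)\Big),\label{uniform}\\
\iint mv\cdot(\partial_tY+\nabla Y\,v)\le C\ve\|J(m)\|\big(\|J(m)\|+\|\nabla J(m)\|\big).\label{balance}
\end{gather}
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(B_R\setminus\{0\})$ be radial, with $0\le\chi\le1$, and let $\zeta$ rise from $0$ to $1$ on $[\frac18,\frac14]$. For $|\delta|=h$ small, let $m^\delta$ be the image of $m$ under $\Phi_\delta(x)=x+\zeta(t)\chi(x)\delta$. Its cost is computed in $\R^2$. The velocity becomes $v+(\zeta'\chi+\zeta\nabla\chi\cdot v)\delta$, and the Jacobian is $1+\zeta\delta\cdot\nabla\chi$. Let $\langle\cdot\rangle$ denote the average over $|\delta|=h$. The first order terms cancel, so
\[
\langle\B^\ve(m^\delta,v^\delta)\rangle\le\B^\ve(m,v)+Ch^2\mathcal R,\quad\mathcal R=1+\int_{1/8}^1\!\int|\nabla\chi|^2(m|v|^2+\ve m^q).
\]

Fold $m^\delta$ back across the two sides and average over $\delta$. This gives an admissible curve $\hat m$. The reflections are now isometries, so the kinetic term does not increase. The final cost increases by at most $Ch^2$, as in Theorem \ref{thmspace}. Let $\tilde m$ be the even extension of $m$ to a thin neighbourhood of the sides, near the support of $\chi$, and let $\tilde m^\delta=(\Phi_\delta)_\#\tilde m$. The function $\chi$ and the circle $|\delta|=h$ are invariant under both reflections. Hence
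\[
\hat m=\langle\tilde m^\delta\rangle\text{ in }\Omega,\qquad\Big\langle\int_\Omega G(\tilde m^\delta)\Big\rangle=\Big\langle\int_{\R^2}G(m^\delta)\Big\rangle .
\]
By Jensen's inequality, \eqref{QP} and the optimality of $m$,
\[
\ve\Big\langle\int_{1/4}^1\!\int_\Omega|J(\tilde m^\delta)-J(\tilde m^{-\delta})|^2\Big\rangle\le Ch^2\mathcal R .
\]
For $\delta=he$, the difference divided by $2h$ converges to $-\chi\partial_eJ(m)-\frac q2J(m)\partial_e\chi$ in the sense of distributions. Therefore $\ve\int_{1/4}^1\!\int\chi^2|\nabla J(m)|^2\le C\mathcal R$.

Now let $\chi$ be a fixed radial cut-off, equal to $1$ on $B_{R/2}$, multiplied by logarithmic cut-offs of the origin whose Dirichlet integrals tend to $0$. By the boundedness assumption the latter contribute nothing to $\mathcal R$ in the limit. This proves \eqref{uniform}.

For a smooth vector field $Z$ with compact support in $(\frac14,1)\times B_{R/2}$, the first variation of the cost along its flow is
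\[
\mathcal D(Z)=\iint\Big(mv\cdot(\partial_tZ+\nabla Z\,v)-\frac\ve{q'}m^q\,\nabla\cdot Z\Big).
\]
It is zero if $Z$ vanishes near the vertex and is tangent to the sides. Multiplying $Y$ by a cut-off of the origin at scale $\rho$ changes $\mathcal D(Y)$ by $O(\rho)$, again by boundedness. So, in estimating $\mathcal D(Y)$, we may assume that $\eta$ vanishes near the origin, provided that the bound obtained uses only $0\le\eta\le1$.

Let $\nu_1,\nu_2$ be the inner normals of the sides, so that $e_1\cdot\nu_i=\sin(\omega/2)>0$. Let $f$ be smooth and non-increasing, with $f(0)=1$ and $f=0$ on $[1,\infty)$. For small $h$ let
\[
Z_h=(Y\cdot\nu_i)\,f(x\cdot\nu_i/h)\,\nu_i
\]
near the $i$-th side, and $Z_h=0$ elsewhere in $\Omega$. Then $Y-Z_h$ is tangent to the sides. As $h\to0$, integrating over the two strips,
\[
\mathcal D(Y)=\mathcal D(Z_h)=\sum_i\iint(Y\cdot\nu_i)\frac{|f'(x\cdot\nu_i/h)|}h\Big(\frac\ve{q'}m^q-m(v\cdot\nu_i)^2\Big)+o(1).
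\]
The term with $v$ is non-positive. So $\mathcal D(Y)$ is at most $\ve$ times the integral of the trace of $J(m)^2$ on $(\frac14,1)\times\partial S_{R/2}$. The trace inequality in $W^{1,1}$ gives \eqref{balance}.
\end{proof}

\begin{theorem}\label{thmblow}
Let $q>1$, and let $\Omega$ be a polygon with a re-entrant vertex at the origin. There are a probability density $\overline{m_0}\in C_c^\infty(\Omega)$ and a smooth function $\Psi_1$, constant near $\partial\Omega$, with the following property. For every sufficiently small $T$, the minimizer of $\B$ with $\Psi=\Psi_1/T$ has $K>0$ on an interval of times.

Consequently, a polygon is convex if and only if $m\in L^\infty((t_1,T)\times\Omega)$ for all $0<t_1<T$ and all data satisfying (Hwall) and (Hfin).
\end{theorem}
\begin{proof}
Choose $\vartheta\in(\pi/2,\omega/2)$, and let $U_\pm\Subset\Omega$ be small discs centred at $y_\pm=\frac R4e^{\pm i\vartheta}$. The shortest path in $\Ob$ from a point of $U_-$ to a point of $U_+$ is the broken line through the origin. Let $\overline{m_0}$ be supported in $U_-$. Let $\Psi_1\ge0$ vanish at $y_+$ and equal $R^2$ outside $U_+$.

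For a curve $z$ in $\Ob$ set
\[
\mathcal C(z)=\int_0^1\jd|z'|^2\,dt+\Psi_1(z(1)),\qquad\mathcal I(z)=\int_0^1z'\cdot\frac d{dt}Y(t,z(t))\,dt .
\]
Let $V(x)$ be the least value of $\mathcal C$ among curves starting at $x$, and let $\mathcal X(z)=\mathcal C(z)-V(z(0))\ge0$. An optimal curve starting in $U_-$ ends in $U_+$. It is thus a broken line with constant speed, and it passes through the origin at a time in $[\frac13,\frac23]$. If $[z']$ is the jump of its velocity, then $\mathcal I(z)=-[z']\cdot e_1$. This is close to $-R\cos\vartheta>0$ when the discs are small.

A sequence of curves starting in the support of $\overline{m_0}$, with $\mathcal X\to0$, has a subsequence converging strongly in $H^1$ to an optimal curve. The functional $\mathcal I$ is continuous in $H^1$, and $|\mathcal I|\le C(1+\mathcal X)$. Hence there are $c,C>0$ such that
\begin{equation}\label{turn}
\mathcal I(z)\ge c-C\mathcal X(z)
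\end{equation}
for all curves starting in this support.

Next, $\limsup_{\ve\to0}\min\B^\ve\le\int Vd\overline{m_0}$. Indeed, we can cut $\overline{m_0}$ into finitely many small pieces and translate each of them rigidly along an almost optimal curve contained in the open set $\Omega$. The resulting density is bounded, so its congestion cost is $O(\ve)$.

Let $(m,v)$ minimize $\B^\ve$. By the superposition principle \cite[Theorem 8.2.1]{AGS} there is a probability $Q_\ve$ on the integral curves of $v$ whose marginals are the measures $m_t$. We have
\[
\B^\ve(m,v)=\int V\,d\overline{m_0}+\int\mathcal X\,dQ_\ve+\ve\iint G(m).
\]
So $\int\mathcal X\,dQ_\ve\to0$, $\ve\|J(m)\|^2\to0$, and the kinetic energy stays bounded. By \eqref{turn},
\[
\iint mv\cdot(\partial_tY+\nabla Y\,v)=\int\mathcal I\,dQ_\ve\ge c-o(1).
\]
Suppose the first alternative of Theorem \ref{thmcorner} held along a sequence $\ve\to0$. Then Lemma \ref{force} would apply. By \eqref{uniform}, $\ve\|\nabla J(m)\|^2$ would be bounded, and the right-hand side of \eqref{balance} would tend to $0$. This contradiction proves the first claim.

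A connected polygon is convex exactly when it has no re-entrant vertex. So the last claim follows from the first one and Theorem \ref{thmspace}.
\end{proof}

\begin{remark}
The homogeneity of the costs is essential in Proposition \ref{ut}. General functions $G$ as in \cite{PS}, and running potentials, are therefore not covered. Lemma \ref{approx} holds in every dimension, but the corner analysis uses stream functions and is restricted to the plane. We have also not characterized the data for which $K$ vanishes identically.
\end{remark}

\end{document}
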